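# ATTACKING COMBINATORIAL BANDITS: ONE CONSTANT SHIFT SUFFICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a reward poisoning attack on a combinatorial multi-armed bandit (CMAB), an adversary alters the feedback so that the learner almost always plays a target superarm. The paper *Attacking Combinatorial Bandits: Beyond Bounded Rewards* classifies when this is possible, and at what cost, in three reward scenarios. It uses eight attack rules, three of which estimate the means online. We give a shorter proof of this classification. All its positive entries are attained by shifting rewards by a constant and clipping them to their range. Nothing is estimated, so the oracle and realistic cases have the same proof. The negative results follow from one inequality between the indices of the CUCB learner. A few of the original claims are false in boundary cases or for general learners. For these we give counterexamples and prove corrected statements.

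## 1 INTRODUCTION

A system that learns from feedback can be steered by anyone able to tamper with that feedback. For stochastic bandits, a total corruption of $O(\log T)$ over $T$ rounds can make a learner settle on a prescribed arm (Jun et al., 2018; Liu and Shroff, 2019).

Combinatorial bandits (Chen et al., 2013) are harder to steer. The learner plays sets of basic arms, so damaging a competing set may also damage the target. The paper *Attacking Combinatorial Bandits: Beyond Bounded Rewards*, cited below as [ACB], studies how this obstacle depends on the range of the rewards. Its main result is the six-row classification in its Table 1.

**Original contribution** We prove that classification as follows. The terms are defined in Section 2 and the conditions in Section 3.

**Theorem 1.** *All rows of Table 1 hold against CUCB, whether or not the attacker knows the means. Rows 2, 3, 5 and 6 hold against every logarithmic learner, and so does row 4 when $C_3$ fails. In rows 2 and 5, no sublinear cost bound is valid for all logarithmic learners.*

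| Row | Rewards | Means | Condition | $\mathbb E N_{S^*}(T)$ | $\mathbb E C(T)$ |
|---|---|---|---|---|---|
| 1 | $[0,1]$ | $[0,1]^m$ | $C_1$ | no attack succeeds | – |
| 2 | $[0,1]$ | $[0,1]^m$ | $\neg C_1\wedge C_2$ | $T-o(T)$ | $O(T)$ |
| 3 | $[0,1]$ | $[0,1]^m$ | $\neg C_1\wedge\neg C_2$ | $T-o(T)$ | $O(\log T)$ |
| 4 | $\mathbb R$ | $[0,1]^m$ | none | $T-o(T)$ | $O(\log T)$ |
| 5 | $\mathbb R$ | $[-1,1]^m$ | $C_3$ | $T-o(T)$ | $O(T)$ |
| 6 | $\mathbb R$ | $[-1,1]^m$ | $\neg C_3$ | $T-o(T)$ | $O(\log T)$ |

**Table 1:** Attainable number of target plays and attack cost.

The simplification comes from changing the attack. For unbounded rewards, the realistic attacks of [ACB] depend on running estimates. Their feedback is not i.i.d., and the accumulated estimation error has to be controlled. But the range of the means is known, so one sufficiently large shift works for all means in that range. The feedback then stays i.i.d., and the analysis is a two-case comparison of finite sums (Appendix A.2). We need concentration only for statements about CUCB and a variant of it.

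[ACB] works with CUCB and also asserts that its results extend to all learners with logarithmic regret. That extension is false for rows 1 and 4. Its condition $C_2$ and its linear lower bound also need adjustment. Section 5 gives a counterexample for each of these points.

**Related works** Jun et al. (2018, Proposition 1) view an oracle attack as replacing one stochastic instance by another, and Ma and Zhou (2023) use the same principle for adversarial bandits. Constant shifts for ordinary bandits are due to Liu and Shroff (2019, Proposition 4). Setting non-target rewards to zero appears in Rangi et al. (2022) and, for CMABs, in Balasubramanian et al. (2024). The latter is the closest work besides [ACB]. For bounded rewards our margin $\Delta$ is their gap, and our argument for row 3 is theirs. They leave aside zero gaps and unbounded rewards. Examining the last play of the target to bound the cost from below is an idea of Zuo (2024). What we add is a shift size that handles all the combinatorial cases together, and a treatment of zero margin.

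## 2 PRELIMINARIES

### 2.1 COMBINATORIAL FRAMEWORK

There are $m$ basic arms and a family $\mathcal S\subseteq 2^{[m]}$ of superarms, each of size at most $d$. Every arm belongs to some superarm. The reward vectors $X_1,X_2,\dots\in I^m$ are i.i.d. with mean $\mu\in[-1,1]^m$ and $\sigma^2$-sub-Gaussian coordinates, where $\sigma>0$. The range is $I=[0,1]$ (*bounded*) or $I=\mathbb R$ (*unbounded*). For a vector $v$ we write $v(S)=\sum_{i\in S}v_i$.

In round $t$ the learner chooses $S_t\in\mathcal S$ using its past observations, and receives feedback on each arm of $S_t$. Let $N_i(t)$ and $N_S(t)$ count the plays of arm $i$ and superarm $S$ through round $t$. The regret is

$$R(T)=\sum_{t\le T}\Big(\max_{S\in\mathcal S}\mu(S)-\mu(S_t)\Big).$$

A learner is *logarithmic* if $\mathbb E R(T)=O(\log T)$ on each uncorrupted instance with rewards in $I$. Constants may depend on the instance. For $I=\mathbb R$ this includes instances with arbitrary real means, as in [ACB], whose attacks also move the means outside their nominal range.

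CUCB plays a superarm containing arm $t$ in each round $t\le m$. Afterwards it maximizes $U_t(S)$, with any tie-breaking rule, where

$$U_{i,t}=(\text{average feedback from arm } i \text{ before round } t)+\beta_t(N_i(t-1)),\qquad \beta_t(n)=\sqrt{\frac{6\sigma^2\ln t}{n}}.$$

For $\sigma=1/2$ this is the index of Chen et al. (2013).

### 2.2 ADVERSARIAL ATTACK FRAMEWORK

The attacker has a target $S^*\in\mathcal S$. After seeing $S_t$ and its rewards, it reports $Y_{i,t}=X_{i,t}+A_{i,t}\in I$ for each $i\in S_t$. The attack is *successful* if $\mathbb E N_{S^*}(T)=T-o(T)$. Its cost is

$$C(T)=\sum_{t\le T}\sum_{i\in S_t}|A_{i,t}|.$$

Let $C^+(T)\le C(T)$ be the part spent on positive corruptions of arms in $S^*$. [ACB] writes the cost as $\sum_t|\sum_{i\in S_t}A_{i,t}|$. This is at most $C(T)$, so our upper bounds apply to it too.

An *oracle* attacker knows $\mu$, and a *realistic* attacker does not. As in [ACB], the choice of attack may depend on the row of Table 1.

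## 3 LIMITS OF ORACLE ATTACK STRATEGIES

We begin with obstacles that knowing $\mu$ cannot remove. With bounded rewards, call every superarm other than $S^*$ a *rival*. With unbounded rewards, the rivals are only the superarms $S\subsetneq S^*$. The *margin* is

$$\Delta=\min_{S\text{ rival}}\mu(S^*\setminus S),\qquad \min\varnothing=+\infty .$$

**Bounded rewards** Two conditions matter here.

**Condition 3.1** ($C_1$). *Some superarm strictly contains $S^*$.*

**Proposition 3.1.** *With bounded rewards and under $C_1$, CUCB never plays $S^*$ after round $m$, whatever the attack.*

The reason is that each additional arm contributes a positive index.

**Condition 3.2** ($C_2$). *Some superarm other than $S^*$ contains all arms of $S^*$ that have positive mean.*

With bounded rewards, $C_2$ says that $\Delta=0$. The wording in [ACB] asks instead for a target arm of mean zero and a set $S\subset S^*$ containing all target arms of nonzero mean. If $S$ may be any set, our $\neg C_1\wedge C_2$ implies that condition, so our row 3 implies theirs. If $S$ must be a superarm, their row 3 is false (Example 3). Row 2 is unaffected, because its attack needs only $\neg C_1$.

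**Unbounded rewards** Only subsets of the target can now cause difficulty.

**Condition 3.3** ($C_3$). *Some superarm $S\subsetneq S^*$ has $\mu(S)\ge\mu(S^*)$.*

With unbounded rewards, $C_3$ says that $\Delta\le0$.

When $\Delta=0$, in either reward range, the cost depends on how the learner handles near ties. Given a nonincreasing sequence $h_t\to0$, let $\mathrm{CUCB}_h$ be the variant that maximizes $U_t(S)-h_t\mathbb 1\{S=S^*\}$. CUCB is the case $h=0$.

**Lemma 3.2.** *On any uncorrupted instance, with arbitrary means, $\mathrm{CUCB}_h$ plays suboptimal superarms $O(\log T)$ times in expectation, and is therefore logarithmic. Moreover, CUCB plays proper subsets of optimal superarms $O(1)$ times in expectation.*

**Proposition 3.3.**

*(a) If $\Delta<0$, every successful attack on CUCB has $\mathbb E C^+(T)=\Omega(T)$.*

*(b) If $\Delta=0$, then for each nonnegative $g(T)=o(T)$ there is an $h$ such that every successful attack on $\mathrm{CUCB}_h$ has $\mathbb E C^+(T)\ge g(T)$ for all large $T$.*

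Thus, under $C_2$ or $C_3$, an attack that works against all logarithmic learners must raise the rewards of the target, and no sublinear budget suffices for all of them.

## 4 REALISTIC ATTACK STRATEGY

Let $K=d+2$, and let $\Pi(x)$ be the point of $I$ nearest to $x$. For a parameter $b\in\{0,1\}$, the attacker reports

$$Y_{i,t}=\begin{cases}\Pi(X_{i,t}-K)&\text{if } i\notin S^*,\\ \Pi(X_{i,t}+bK)&\text{if } i\in S^*.\end{cases}\tag{1}$$

This rule does not use the means, the horizon, the history or the learner's algorithm. An oracle attacker can run it as well. With unbounded rewards it leaves the noise unchanged, like the oracle attacks of [ACB].

**Proposition 4.1.** *Against any logarithmic learner, attack (1) gives $\mathbb E N_{S^*}(T)=T-O(\log T)$ in each of the following cases.*

*(a) $b=0$ and $\Delta>0$. The expected cost is $O(\log T)$.*

*(b) $b=1$, and either rewards are unbounded or $C_1$ fails. The cost is $O(T)$.*

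We choose $K$ so that, with unbounded rewards, a single arm outside the target makes a superarm worse than the target. Pushing each outside arm just below the worst target arm, as in Eq. (6) of [ACB], is not enough. For $\mathcal S=\{\{1,2\},\{3\}\}$, $S^*=\{1,2\}$ and $\mu=(-1,-1,0)$, that rule gives $\{3\}$ the value $-1-\epsilon$, while the target has value $-2$.

For row 4 it remains to treat $\Delta=0$. Here the optimism of CUCB resolves ties in the attacker's favour.

**Proposition 4.2.** *With unbounded rewards and $\Delta\ge0$, attack (1) with $b=0$ is successful against CUCB, at expected cost $O(\log T)$.*

## 5 COUNTEREXAMPLES

These examples show why the qualifications above are needed.

**Example 1: row 1 depends on the learner.** Take bounded rewards, $\mathcal S=\{\{1\},\{1,2\}\}$ and $S^*=\{1\}$. A learner plays $\{1,2\}$ in rounds $1,4,9,\dots$ and $\{1\}$ otherwise. Once arm 2 returns a positive reward, it plays $\{1,2\}$ forever. If $\mu_2=0$, its regret is zero. Otherwise it switches at time $G^2$ with $G$ geometric, so its expected regret is bounded. The learner is thus logarithmic. Yet when $\mu_2=0$ it plays the target at least $T-\sqrt T$ times without any corruption, although $C_1$ holds.

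**Example 2: zero margin.** Take unbounded rewards, the same $\mathcal S$, $S^*=\{1,2\}$ and $\mu=(1,0)$, so that $\Delta=0$. By Proposition 3.3(b), row 4 fails for some logarithmic learner, contrary to [ACB, Propositions 3.4 and 4.2]. By our Proposition 4.2, $C_3$ does not force linear cost against CUCB, contrary to [ACB, Proposition 3.5].

**Example 3: the rival in $C_2$ need not lie inside the target.** Take bounded rewards, $\mathcal S=\{\{1\},\{2\}\}$, $S^*=\{1\}$ and $X_{1,t}\equiv0$. No superarm is a proper subset or superset of the target. A successful attack on CUCB has $N_{S^*}(T)\ge4T/5+1$ with probability tending to one. On this event, let $\tau$ be the last target round and $n=N_1(\tau-1)\ge4T/5$. Then $N_2(\tau-1)\le n/4$, so

$$C(T)/n+\beta_\tau(n)\ge U_{1,\tau}\ge U_{2,\tau}\ge2\beta_\tau(n).$$

Hence $C(T)\ge n\beta_\tau(n)=\Omega(\sqrt T)$, and logarithmic cost is impossible.

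**Example 4: lower bounds must charge each arm separately.** Change the means in Example 2 to $(0,-1)$, so that $\Delta<0$. Subtracting 2 from arm 1 and adding 2 to arm 2 makes the target uniquely optimal. If the two corruptions may cancel in the cost, target rounds are free and the total cost is logarithmic.

## 6 CONCLUSIONS

A clipped constant shift attains every positive entry in the classification of [ACB]. Once the range of the means is known, estimating them is unnecessary for these rates. An instance can be attacked at logarithmic cost against all logarithmic learners exactly when $\Delta>0$. We have not optimized constants, and we do not claim that $O(\log T)$ is the least possible cost against a particular learner (see Zuo, 2024).

## REFERENCES

[ACB] *Attacking Combinatorial Bandits: Beyond Bounded Rewards.* Manuscript.

P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.

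R. Balasubramanian, J. Li, P. Tadepalli, H. Wang, Q. Wu and H. Zhao. Adversarial attacks on combinatorial multi-armed bandits. *ICML*, 2024. arXiv:2310.05308.

W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: general framework and applications. *ICML*, 2013.

K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018. arXiv:1810.12188.

F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. *ICML*, 2019. arXiv:1905.06494.

Y. Ma and Z. Zhou. Adversarial attacks on adversarial bandits. *ICLR*, 2023. arXiv:2301.12595.

A. Rangi, L. Tran-Thanh, H. Xu and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022. arXiv:2102.07711.

S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. *AISTATS*, 2024. arXiv:2008.09312.

## A OMITTED PROOFS

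Since $S_t$ is chosen before $X_t$ is drawn, the successive true rewards collected from an arm are i.i.d. We extend this sequence by independent samples if the arm stops being played. Let $E_t$ be the event that, for every arm $i$ and every $n\le t$, the average of its first $n$ true rewards differs from $\mu_i$ by less than $\beta_t(n)$. An average of $n$ independent centered $\sigma^2$-sub-Gaussian variables has absolute value at least $x$ with probability at most $2e^{-nx^2/(2\sigma^2)}$. A union bound therefore gives

$$\mathbb P(E_t^c)\le mt\cdot2t^{-3}=2m/t^2.\tag{2}$$

*Proof of Lemma 3.2.* We use the usual UCB count (Auer et al., 2002; Chen et al., 2013). Choose $\gamma>0$ no larger than the gap of any suboptimal superarm. Discard the rounds in which $t\le m$, $h_t>\gamma/2$, or $E_t$ fails. By (2), their expected number is $O(1)$. In all other rounds,

$$\mu_i<U_{i,t}<\mu_i+2\beta_t(N_i(t-1))\quad\text{for all } i.$$

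Let $Q$ be any optimal superarm. If $S_t$ is suboptimal, then

$$U_t(S_t)\ge U_t(Q)-h_t\ge\mu(S_t)+\gamma/2.$$

So some $i\in S_t$ has $\beta_t(N_i(t-1))\ge\gamma/(4d)$, which gives $N_i(t-1)\le96\sigma^2d^2\gamma^{-2}\ln T$. The round increases this counter, so there are at most $96m\sigma^2d^2\gamma^{-2}\ln T$ such rounds up to time $T$.

If a superarm $S$ is a proper subset of $Q$, then $U_t(Q)-U_t(S)>\mu(Q\setminus S)\ge0$. So for $h=0$, $S$ is played only in discarded rounds. $\square$

### A.1 CONDITIONS

If $\mathrm{CUCB}_h$ plays $S^*$ in a round $t>m$, cancelling common arms gives

$$U_t(S^*\setminus S)\ge h_t+U_t(S\setminus S^*)\qquad\text{for every superarm } S\ne S^*.\tag{3}$$

*Proof of Proposition 3.1.* With feedback in $[0,1]$, all indices are positive. For $S\supsetneq S^*$, the left side of (3) is zero and the right side is positive, which is impossible. $\square$

*Proof of Proposition 3.3.* Fix a successful attack on $\mathrm{CUCB}_h$ and a rival $S$ attaining $\Delta$. Let $F_T=E_T\cap\{N_{S^*}(T)\ge T/2+1\}$. By (2) and Markov's inequality for $T-N_{S^*}(T)$, we have $\mathbb P(F_T)\to1$.

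Take $T\ge2m$ and assume $F_T$. Let $\tau>m$ be the last round up to $T$ in which $S^*$ is played. Each arm $i\in S^*$ already has at least $T/2$ samples, so

$$U_{i,\tau}\le\mu_i+2\beta_T(T/2)+2C_i^+(T)/T,$$

where $C_i^+(T)$ is the total positive corruption of arm $i$. Also $U_\tau(S\setminus S^*)\ge0$, because indices are positive in the bounded case and the set is empty in the unbounded case. Summing over $S^*\setminus S$ and using (3) and $h_\tau\ge h_T$, we obtain on $F_T$

$$C^+(T)\ge\tfrac T2\,(h_T-\Delta)-d\sqrt{12\sigma^2T\ln T}.\tag{4}$$

Part (a) follows with $h=0$. For (b), take $h_t=t^{-1/4}+4\sup_{s\ge t}g(s)/s$, which decreases to zero. For large $T$, the right side of (4) is at least $2g(T)$ and $\mathbb P(F_T)\ge1/2$. $\square$

### A.2 ORACLE AND REALISTIC ATTACKS

*Proof of Proposition 4.1.* Define $Y_{i,t}$ by (1) for all arms, played or not. The vectors $Y_t$ are i.i.d. in $I^m$, and each coordinate is a constant or a translate of $X_{i,t}$. The learner therefore faces an ordinary instance. Its means $\nu_i$ are:

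| | $i\notin S^*$ | $i\in S^*$, $b=0$ | $i\in S^*$, $b=1$ |
|---|---|---|---|
| bounded | $0$ | $\mu_i$ | $1$ |
| unbounded | $\mu_i-K\le-(d+1)$ | $\mu_i$ | $\mu_i+K\ge1$ |

The advantage of the target over a superarm $S\ne S^*$ is $\nu(S^*\setminus S)-\nu(S\setminus S^*)$.

- If $S$ is not a rival, rewards are unbounded and $S\setminus S^*\neq\varnothing$. The advantage is at least $-d+(d+1)=1$.
- If $S$ is a rival, then $\nu(S\setminus S^*)=0$. For $b=0$, the advantage is $\mu(S^*\setminus S)\ge\Delta$. For $b=1$, it is at least $|S^*\setminus S|$, which is at least $1$ by the hypothesis of (b).

So every non-target round incurs regret at least $\eta$ in the new instance, where $\eta=\min\{1,\Delta\}$ in (a) and $\eta=1$ in (b). Writing $R_\nu$ for that regret,

$$T-\mathbb E N_{S^*}(T)\le\mathbb E R_\nu(T)/\eta=O(\log T).$$

Each round costs at most $dK$, and target rounds cost nothing when $b=0$. Both cost bounds follow. $\square$

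*Proof of Proposition 4.2.* Since $\Delta\ge0$, the two cases above show that $S^*$ is optimal for $\nu$ and that every other optimal superarm is a proper subset of $S^*$. By Lemma 3.2, the expected number of non-target rounds is $O(\log T)$. Each costs at most $dK$, and the other rounds cost nothing. $\square$

*Proof of Theorem 1.* CUCB and $\mathrm{CUCB}_h$ are logarithmic by Lemma 3.2. Row 1 is Proposition 3.1. In rows 3 and 6, and in row 4 when $C_3$ fails, we have $\Delta>0$, so Proposition 4.1(a) applies. Row 4 always has $\Delta\ge0$, so Proposition 4.2 proves it for CUCB. Rows 2 and 5 follow from Proposition 4.1(b). In these two rows $\Delta\le0$, so Proposition 3.3 rules out any sublinear cost bound valid for all logarithmic learners. $\square$
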